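# Connected Components of the Weight Space: from the Learning Curve to the Geometry of Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the connected components of the set of weights with which a tree-like multilayer network reproduces $P=\alpha N$ examples of a rule. We prove that if one scalar function, read off from the learning curve, is increasing, then two typical solutions are joined by a path of exact solutions unless a single pattern already prevents it. We verify this condition at every $\alpha$ for sufficiently wide committee machines, with threshold units and any number of layers, or with one layer of rectified units. Their solutions therefore form one component, up to a vanishing fraction of the volume, even when the patterns far outnumber the weights. Some condition is needed: a committee of three parity machines has one dominant component at small $\alpha$ and shatters at larger $\alpha$.

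---

Learning from examples confines the weights of a neural network to the set on which every example is reproduced. For the perceptron this set is convex, and its volume is the object of Gardner's theory [1]. Hidden units destroy convexity. Monasson and Zecchina [2] proposed to cut the set into convex bricks, one for each internal representation of the training set, and counted these bricks with the replica method. For the parity machine, they noted, the bricks are the connected components, whereas for the committee machine several bricks may merge. Counting does not tell how far the merging goes. The roughly $K^N$ relevant bricks of a committee machine with $K$ hidden units and $N$ weights might form one region or exponentially many.

The question has since become prominent under the name of mode connectivity [3]. The available theorems require heavy overparametrization, for instance more hidden units than patterns [4], or give paths of small loss between solutions that survive the removal of many units [5]. When the number of patterns is proportional to $N$, connectivity has been studied by heuristic methods [6]. For the binary perceptron, connected clusters of atypical solutions have been constructed rigorously [7]. We know of no earlier proof that the typical solutions of a committee machine are connected when there are more patterns than weights.

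In this letter we give such a proof for the learning of a rule. The committee machine generalizes smoothly [8], while the parity machine has a sudden transition [9], and [2] traced this difference to the structure of the weight space. We obtain an implication in the other direction: a learning curve without jumps determines the components that carry the volume. We first state a general theorem and its consequences. We then prove it, check its hypothesis for wide machines, and give a network for which the conclusion fails. No replica calculation is used.

We consider $K$ hidden units with disjoint receptive fields of $n=N/K$ inputs and weights $J=(J_1,\dots,J_K)$, where $J_\ell\in\mathbb R^n$. The patterns seen by unit $\ell$ are the rows of a $P\times n$ matrix $X_\ell$. All entries are independent standard Gaussians. The local fields of pattern $\mu$ form a vector $z^\mu(J)\in\mathbb R^K$ with $z^\mu_\ell=(X_\ell J_\ell)_\mu$.

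Volumes $V$ are measured with the law under which the weights are independent ${\cal N}(0,1/n)$, and the teacher $J^*$ is drawn from this law. We let $n\to\infty$ with $K$ fixed and $P/N\to\alpha>0$, and put $a=\alpha K$. "With high probability" (w.h.p.) refers to this limit. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|z\|^2=P^{-1}\sum_\mu|z^\mu|^2$.

The rest of the network is a fixed *decoder*. It gives the output $\sigma$ when the vector of fields lies in $\Omega_\sigma$. We make two assumptions.

* The $\Omega_\sigma$ are disjoint non-empty open cones, at least two, covering $\mathbb R^K$ up to a null set. They have finitely many connected components in all, which we call *sectors* and denote by $S_c$.
* The hidden units are equivalent: some group of signed permutations, transitive on the $K$ coordinates, permutes the $\Omega_\sigma$.

Consider threshold units $\tau_\ell={\rm sign}\,z_\ell$ followed by a Boolean function $f$. Then $\Omega_\sigma$ is the interior of a union of closed orthants, and the sectors correspond to the components of the sets $f^{-1}(\sigma)$ in the hypercube. The committee machine has two sectors and the parity machine has $2^K$. Paths can avoid the subspaces $J_\ell=0$, so for threshold units our results also hold with spherical weights.

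Let $\sigma^\mu$ and $c^\mu$ be the output and the sector of $z^\mu(J^*)$, and put

$$
{\cal V}=\{J:\ z^\mu(J)\in\Omega_{\sigma^\mu}\ \forall\mu\},\qquad
\hat{\cal V}=\{J:\ z^\mu(J)\in S_{c^\mu}\ \forall\mu\}. \tag{1}
$$

The set of solutions is $\cal V$. No pattern can change sector along a path in $\cal V$, so the component ${\cal C}^*$ of the teacher lies in $\hat{\cal V}$. This is the obstruction created by the patterns one at a time. The question is whether they create further obstructions collectively.

The answer is expressed through a problem with a single pattern. Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^K$, let $Z=B_1$, and let $\mathbf c$ be the sector of $Z$. For $t<1$ and a standard Gaussian vector $G$ define

$$
p_c(t,u)=\mathbb P(u+\sqrt{1-t}\,G\in S_c),\quad g=\nabla_u\log p_c,\quad H=\nabla_u^2\log p_c,\quad M=(1-t)H. \tag{2}
$$

If $E$ is the event in (2), differentiation of the Gaussian density gives

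$$
\sqrt{1-t}\,g=\mathbb E[G\,|\,E],\qquad M={\rm Cov}(G\,|\,E)-\mathbb 1. \tag{3}
$$

Jensen's inequality gives $\mathbb E[|G|^2|E]\le4\log(2^{K/2}/p_c)$, and each sector contains a ball. Hence $|g|^2+|M|\le C(1+|u|^2)$ when $t$ is bounded away from $1$.

Write $g_t,H_t,M_t$ for the values at $(t,B_t,\mathbf c)$, and let ${\cal G}_t$ be generated by $\mathbf c$ and $(B_s)_{s\le t}$. Conditioning on $\mathbf c$ is a Doob transform. By the heat equation and Itô's formula, there is a $\cal G$-Brownian motion $W$ such that

$$
dB_t=g_t\,dt+dW_t,\qquad dg_t=H_t\,dW_t,\qquad dH_t=\nabla H_t\cdot dW_t-H_t^2\,dt. \tag{4}
$$

As in (3), the derivatives of $\log p_{\mathbf c}$ along the path are given by conditional cumulants of a Gaussian vector. They therefore have all moments, and the stochastic integrals are martingales on $[0,1)$. In particular

$$
\bar Z_t:=\mathbb E[Z|{\cal G}_t]=B_t+(1-t)g_t,\qquad d\bar Z_t=(\mathbb 1+M_t)\,dW_t,\qquad \mathbb E|Z-\bar Z_t|^2\le K(1-t). \tag{5}
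$$

Let $I(t)$ be the mutual information between $\mathbf c$ and $B_t$. Since $d\log p_{\mathbf c}=\frac12|g_t|^2dt+g_t\cdot dW_t$, we have $2I'=\mathbb E|g_t|^2$ and $2I''=\mathbb E|H_t|^2$. The equivalence of the units then gives, for every $\ell$,

$$
a\,\mathbb E g_{t,\ell}^2=2\alpha I'(t),\qquad a\sum_{\ell'}\mathbb E M_{t,\ell\ell'}^2=\alpha\,\mathbb E|M_t|^2=2\alpha(1-t)^2I''(t). \tag{6}
$$

The scalar function announced above is

$$
h(q)=\frac q{1-q}-2\alpha I'(q),\qquad h'(q)=\frac{1-\alpha\,\mathbb E|M_q|^2}{(1-q)^2}. \tag{7}
$$

The equation $h(q)=0$ is the replica symmetric equation for the teacher–student overlap of a Bayesian student who is told the sectors. It has a root because $h(0)\le0$ and $I$ is bounded. Let $q_0=q_0(\alpha)$ be the smallest root. We call this branch, the one reached from zero overlap, the *learning curve*. Our hypothesis is

$$
h\ \text{ is strictly increasing on }[q_0,1). \tag{H}
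$$

If $I'(0)>0$, then (H) holds whenever the learning curve has no jump on $[\alpha,\infty)$. Indeed, $q_0(\cdot)$ is then an increasing homeomorphism of $[\alpha,\infty)$ onto $[q_0,1)$. Its inverse is $A(q)=q/[2(1-q)I'(q)]$, and $h=2I'\cdot(A-\alpha)$ is strictly increasing.

**Theorem 1.** *Assume* (H). *Then $V({\cal C}^*)/V(\hat{\cal V})\to1$ in probability. In particular, if every $\Omega_\sigma$ is connected, one component carries a fraction $1-o(1)$ of the volume of $\cal V$. Moreover, a point of ${\cal C}^*$ can w.h.p. be computed from the patterns and the $c^\mu$ by a bounded number of randomized message-passing steps and one convex quadratic program.*

**Theorem 2.** *Hypothesis* (H) *holds in each of the following cases.*

*(a) The decoder has at most three sectors and $\alpha<\alpha_*$, where $\alpha_*>0$ is an absolute constant.*

*(b) The load $\alpha$ is arbitrary, and threshold units feed a regular tree of $L$ layers of majority gates whose odd fan-ins all exceed some $K_0(\alpha,L)$. The committee machine is the case $L=1$.*

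*(c) The load $\alpha$ is arbitrary, $K\ge K_0(\alpha)$ is even, and the output is the sign ($+$, $-$ or $0$) of $\sum_{\ell\le K/2}\max(z_\ell,0)-\sum_{\ell>K/2}\max(z_\ell,0)$.*

*In (b) and (c) every $\Omega_\sigma$ is connected. Two independent students drawn from $\cal V$ are therefore w.h.p. joined by a path on which no example is ever misclassified.*

**Theorem 3.** *Let $f$ be the majority of the parities of three disjoint blocks of $K/3$ threshold units. Both $\Omega_\sigma$ are connected, so $\cal V$ has one dominant component for $\alpha<\alpha_*$. However, there is an absolute constant $\alpha^*$ such that $V({\cal C}^*)\le e^{-N}V({\cal V})$ w.h.p. whenever $\alpha^*\le\alpha\le\log_2K-3$.*

The idea of the proof of Theorem 1 is to build an approximate solution from the data and a noisy copy of the teacher. When the copy is accurate, the result is close to the teacher. When the copy is switched off, the result depends on the teacher only through the data. Under (H) we can pass continuously from one case to the other. Almost all possible teachers are thus joined to the same point.

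Several tools are borrowed. The first stage of the construction is Bayesian message passing [10]. The second is the incremental scheme of Subag and Montanari [11], in the form developed for perceptrons by El Alaoui and Sellke [12] and for several fields by Montanari and Zhou [13]. Observation through Gaussian noise underlies sampling by stochastic localization [14], where first-order transitions have been identified as the obstacle [15]. Lemma 1 is a form of the dual certificate of Candès and Tao [16]. What we add is the use of the noise level to join a typical solution to a common reference point, and the conversion of the resulting chain into a path without errors.

Let us begin with this conversion. It rests on the fact that the fields of any small fraction of the patterns can be moved while each of the others hardly changes.

**Lemma 1.** *There are $\beta,C>0$, depending only on $a$, such that the following holds w.h.p. For all $v\in\mathbb R^N$, $\|z(v)\|\le C|v|$. For every set $\cal A$ of at most $\beta P$ patterns and every array $y=(y^\mu)$ supported on $\cal A$, there is $v\in\mathbb R^N$ with*

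$$
z^\mu(v)=y^\mu\ \ (\mu\in{\cal A}),\qquad |z^\mu(v)|\le C\|y\|\ \ (\mu\notin{\cal A}),\qquad |v|\le C\|y\|.
$$

*Proof.* It suffices to treat one unit, with matrix $X$. Let $k=\lfloor\beta P\rfloor$. We use the standard fact that the singular values of an $n\times j$ Gaussian matrix lie within $\sqrt j+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ [17]. It gives $|X^T\lambda|\le C_1\sqrt n|\lambda|$ for all $\lambda$, which is the first claim. For small $\beta$, a union bound also gives $|X^T\lambda|\ge\frac12\sqrt n|\lambda|$ for all $\lambda$ with at most $2k$ non-zero entries.

Split any $\lambda\in\mathbb R^P$ as $\lambda'+\lambda''$, where $\lambda'$ keeps the entries in $\cal A$ and the $k$ other entries of largest modulus. Then $|\lambda''|\le k^{-1/2}\sum_{\mu\notin\cal A}|\lambda_\mu|$, and so

$$
\tfrac12\sqrt n\,|\lambda_{\cal A}|\le|X^T\lambda'|\le|X^T\lambda|+C_1\sqrt{n/k}\sum_{\mu\notin\cal A}|\lambda_\mu|.
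$$

It follows that $y\cdot\lambda\le\rho\,(|X^T\lambda|+\sum_{\mu\notin\cal A}|\lambda_\mu|)$ with $\rho=C\|y\|$. The right side is the support function of the compact convex set

$$
\{Xv+y':\ |v|\le\rho,\ y'_{\cal A}=0,\ \max_\mu|y'_\mu|\le\rho\}.
$$

Hence $y$ belongs to this set. ∎

Let $D(J)$ be the quadratic Wasserstein distance between the empirical law of the pairs $(c^\mu,z^\mu(J))$ and the law of $(\mathbf c,Z)$, for the metric $\mathbb 1_{c\ne c'}+|z-z'|$. On the event of Lemma 1, $D$ is $C$-Lipschitz.

**Lemma 2.** *There are $\epsilon_0>0$ and a function $\omega$ with $\omega(0+)=0$, independent of $n$, such that on the event of Lemma 1 the following holds for $\epsilon\le\epsilon_0$.*

*(i) If $D(J)\le\epsilon$, then $J$ is within $\omega(\epsilon)$ of a point of $\hat{\cal V}$.*

*(ii) If $J,J'\in\hat{\cal V}$, $D(J)\le\epsilon$ and $|J-J'|\le\epsilon$, then $J$ and $J'$ are joined by a path in $\hat{\cal V}$.*

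*Proof.* Here $o(1)$ refers to $\epsilon\to0$ and is uniform in $n$ and $J$. Let $\kappa^\mu$ be the distance from $z^\mu=z^\mu(J)$ to the complement of $S_{c^\mu}$. The corresponding distance for $(\mathbf c,Z)$ is almost surely positive. Wasserstein convergence implies weak convergence and uniform integrability of $|z|^2$. We thus have three facts.

* For some fixed $\kappa>0$ and all small $\epsilon$, at most $\beta P/2$ patterns have $\kappa^\mu\le3\kappa$.
* Only $o(1)P$ patterns have $\kappa^\mu\le\sqrt\epsilon$.
* Any set of $o(1)P$ patterns contributes $o(1)$ to $\|z\|^2$.

For (i), fix a point $s_c$ in each sector and let ${\cal A}=\{\mu:\kappa^\mu\le3\kappa\}$. Set $y^\mu=s_{c^\mu}-z^\mu$ if $\kappa^\mu=0$, and $y^\mu=0$ otherwise. Then $\|y\|=o(1)$. Adding to $J$ the vector $v$ of Lemma 1 corrects the wrong patterns and leaves the rest of $\cal A$ unchanged. Every other field moves by $o(1)<\kappa$. Thus $J+v\in\hat{\cal V}$ and $|v|=o(1)$. Such a $v$ is found by minimizing $|v|^2$ under linear constraints.

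For (ii), put $z'^\mu=z^\mu(J')$ and

$$
{\cal A}=\{\mu:\ \kappa^\mu\le3\kappa\ \text{ or }\ |z'^\mu-z^\mu|\ge\kappa\},\qquad {\cal E}=\{\mu:\ |z'^\mu-z^\mu|\ge\kappa^\mu\}\subset{\cal A}.
$$

Since $\|z'-z\|\le C\epsilon$, we have $|{\cal A}|\le\beta P$ and $|{\cal E}|=o(1)P$.

For $\mu\in\cal E$ choose a polygonal path $\pi^\mu(s)$, $0\le s\le1$, from $z^\mu$ to $z'^\mu$ in $S_{c^\mu}$. We may take $|\pi^\mu(s)|\le\max(|z^\mu|,|z'^\mu|)$: since the sector is a cone, we can shrink any path and join its ends radially to $z^\mu$ and $z'^\mu$. Let $y^\mu(s)=\pi^\mu(s)-(1-s)z^\mu-sz'^\mu$ on $\cal E$, and $y^\mu(s)=0$ elsewhere. Then $y(0)=y(1)=0$ and $\sup_s\|y(s)\|=o(1)$.

Apply Lemma 1 at the breakpoints of $y$ and interpolate linearly to obtain $v(s)$. Along $(1-s)J+sJ'+v(s)$, the patterns of $\cal E$ follow $\pi^\mu$. Those of ${\cal A}\setminus{\cal E}$ follow segments shorter than $\kappa^\mu$. The others move by at most $\kappa+o(1)<\kappa^\mu$. No pattern leaves its sector. ∎

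We now construct the approximate solutions. Let $\gamma^0,\gamma^1,\dots$ be copies of $J^*$, independent of each other and of everything else.

**Lemma 3.** *Assume* (H) *and let $\epsilon>0$. There are $\bar q\in(q_0,1)$ and $\epsilon'>0$, independent of $n$, and random weights $J(q)$, $q_0\le q\le\bar q$, with the following properties.*

*(i) $J(q_0)$ is a function of the patterns, the $c^\mu$ and the $\gamma^j$.*

*(ii) $|J(\bar q)-J^*|\le\epsilon$ w.h.p.*

*(iii) For each $q$, $D(J(q))\le\epsilon$ w.h.p.*

*(iv) For each pair with $|q-q'|\le\epsilon'$, $|J(q)-J(q')|\le\epsilon$ w.h.p.*

The proof uses the state evolution theorem [18], in the following special case of Theorem 2.10, Remark 2.12 and Appendix F of [19]. Starting from $m^0=J^*$ and $b_0=0$, perform a fixed number of steps

$$
\begin{aligned}
u^j_\ell&=X_\ell m^j_\ell-b_j\varphi^{j-1}_\ell,\qquad
v^j_\ell=\frac1nX_\ell^T\varphi^j_\ell-\sum_{i\le j}d^{ji}_\ell m^i_\ell,\\
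m^{j+1}_\ell&=b_{j+1}v^j_\ell+\text{a fixed linear combination of }J^*_\ell,\gamma^0_\ell,\gamma^1_\ell,\dots
\end{aligned} \tag{8}
$$

All coefficients are deterministic. Each row of $\varphi^j\in\mathbb R^{P\times K}$ is a fixed, measurable, polynomially bounded function of the same row of $u^0,\dots,u^j$.

The theorem states that empirical averages of polynomially bounded functions of the rows of $(u^j)_j$ converge to expectations over centred jointly Gaussian vectors $(U^j)_j$. Different coordinates $\ell$ are independent, and

$$
\mathbb E\,U^i_\ell U^j_\ell=\lim m^i_\ell\cdot m^j_\ell,\qquad
v^i_\ell\cdot v^j_\ell\to a\,\mathbb E\,\varphi^i_\ell\varphi^j_\ell,\qquad
v^j_\ell\cdot J^*_\ell\to0,\qquad v^j_\ell\cdot\gamma^i_\ell\to0. \tag{9}
$$

This holds provided that at each step the $d^{ji}_\ell$ solve

$$
a\,\mathbb E\,U^{i'}_\ell\varphi^j_\ell=\sum_{i\le j}d^{ji}_\ell\,\mathbb E\,U^{i'}_\ell U^i_\ell\qquad(0\le i'\le j). \tag{10}
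$$

The sector $c^\mu$ is a function of row $\mu$ of $u^0$, so the $\varphi^j$ may depend on it.

*Proof of Lemma 3.* We first fix $\bar q$ close to $1$ and a small $\delta>0$, then a large radius $R$, and finally large integers $T$ and $k$. None of them depends on $q$ or $n$.

The first stage reaches the overlap $q$. Put $h=h(q)\ge0$ and define

$$
\frac{t_1}{1-t_1}=h,\qquad\frac{t_{j+1}}{1-t_{j+1}}=h+\hat t_j,\qquad\hat t_j=2\alpha I'(t_j).
$$

Since $I'$ is non-negative and non-decreasing, $t_j$ increases to the smallest root of $h(\cdot)=h(q)$. By (H) this root is $q$. Each $t_j$ is continuous in $q$, so the convergence is uniform on $[q_0,\bar q]$ by Dini's theorem.

With the noisy copy $Y=hJ^*+\sqrt h\,\gamma^0$, let $m^1=(1-t_1)Y$, $u^1=z(m^1)$, and for $1\le j<k$

$$
\begin{aligned}
\varphi^j&=g(t_j,u^j,c),\\
m^{j+1}_\ell&=(1-t_{j+1})\Big(\frac1nX_\ell^T\varphi^j_\ell+\hat t_jm^j_\ell+Y_\ell\Big),\\
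u^{j+1}&=z(m^{j+1})-(1-t_{j+1})\varphi^j.
\end{aligned} \tag{11}
$$

This is (8) with $d^{j0}=\hat t_j=-d^{jj}$ and the other $d^{ji}$ equal to zero. Writing $r_j=t_j/(1-t_j)$ and $v^0=0$, we have

$$
m^j=(1-t_j)(r_jJ^*+v^{j-1}+\sqrt h\,\gamma^0).
$$

We claim that $(U^0,U^1,\dots,U^k)$ has the law of $(Z,B_{t_1},\dots,B_{t_k})$. This is immediate up to index $1$. Suppose it holds up to $j$. Since $\sum_c\nabla p_c=0$, the vector $g_t$ is centred given $(B_s)_{s\le t}$. Both sides of (10) therefore vanish for $1\le i'\le j$. For $i'=0$ both equal $(1-t_j)\hat t_j$, by (5) and (6).

As $g_t$ is a martingale, (9) gives $v^i_\ell\cdot v^j_\ell\to\hat t_i$ for $1\le i\le j$. Hence $m^{j+1}_\ell\cdot J^*_\ell\to t_{j+1}$ and

$$
m^i_\ell\cdot m^{j+1}_\ell\to(1-t_i)(1-t_{j+1})(r_ir_{j+1}+r_i)=t_i\qquad(1\le i\le j+1).
$$

This proves the claim. The rows of $z(m^k)$ thus have the limit law of $B_{t_k}+(1-t_k)g_{t_{k-1}}$. As $k\to\infty$ this variable tends to $\bar Z_q$ in $L^2$, uniformly in $q$.

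The second stage imitates (5) from $q$ to $\bar q$ with no further help from the teacher. Put $\Delta=(\bar q-q)/T$ and $s_j=q+j\Delta$. Let $\chi(u)\in[0,1]$ be smooth, equal to $1$ for $|u|\le R$ and to $0$ for $|u|\ge R+1$. Given $c$, $x^0$ and $\eta^1,\eta^2,\dots\in\mathbb R^K$, define for $1\le j\le T$

$$
\begin{aligned}
x^j&=x^{j-1}+\Delta\,(\chi g)(s_{j-1},x^{j-1},c)+\sqrt\Delta\,\eta^j,\\
A^j&=(1-\delta)(\chi M)(s_{j-1},x^{j-1},c),\qquad\psi^j=A^j\eta^j.
\end{aligned} \tag{12}
$$

Consider (12) first with $c=\mathbf c$, $x^0=B_{t_k}$, and independent standard Gaussians $\eta^j$ independent of ${\cal G}_q$. We may realize these as $\sqrt\Delta\,\eta^j=W_{s_j}-W_{s_{j-1}}$ for $j\le T$. Then (12) is the Euler scheme for the first equation of (4) with a truncated drift.

The functions $\chi g$ and $\chi M$ are bounded and Lipschitz on $[0,\bar q]\times\mathbb R^K$. The truncated diffusion started from $B_q$ equals $B$ unless $\sup|B|>R$. This event has a Gaussian tail in $R$, while $M$ grows at most quadratically. Gronwall's inequality therefore gives, for $s_{j-1}\le s\le s_j$ and uniformly in $q$,

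$$
\mathbb E|A^j-(1-\delta)M_s|^2\le C_R\,(T^{-1}+q-t_k)+o_R(1), \tag{13}
$$

where $o_R(1)\to0$ as $R\to\infty$.

Hypothesis (H) now enters a second time. By (7) it gives $\alpha\,\mathbb E|M_s|^2\le1$ for $s\ge q_0$. With (6) and (13), our choice of parameters ensures that

$$
w^j_\ell:=a\,\mathbb E(\psi^j_\ell)^2=a\sum_{\ell'}\mathbb E(A^j_{\ell\ell'})^2<1.
$$

We can therefore run (12) on each row, with $x^0=u^k$, $e^1=\gamma^1$, $\eta^1=z(e^1)$ and

$$
e^{j+1}_\ell=\frac1nX_\ell^T\psi^j_\ell-a\,\mathbb E[A^j_{\ell\ell}]\,e^j_\ell+\sqrt{1-w^j_\ell}\;\gamma^{j+1}_\ell,\qquad
\eta^{j+1}=z(e^{j+1})-\psi^j. \tag{14}
$$

This continues (8), with $e,\eta,\psi$ in the roles of $m,u,\varphi$.

In the limit, each $\eta^j$ is standard Gaussian and independent of all earlier variables, including $U^0$. This is clear for $j=1$. Suppose it holds for $j$. Then $\psi^j$ is centred given the earlier variables, and $\mathbb E\,\eta^j_\ell\psi^j_\ell=\mathbb EA^j_{\ell\ell}$, so (10) is satisfied. By (9), $e^{j+1}_\ell$ is asymptotically a unit vector orthogonal to all earlier $m^i_\ell$ and $e^i_\ell$. This is the statement for $j+1$.

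Finally set

$$
J(q)=m^k+\sqrt\Delta\sum_{j=1}^{T+1}e^j.
$$

At $q=q_0$ we have $Y=0$, which proves (i). At $q=\bar q$ we have $\Delta=0$ and $|J(\bar q)-J^*|^2\to K(1-t_k)$, which proves (ii).

For any $q$, the empirical law of $(c^\mu,z^\mu(J(q)))$ converges, with its second moment, to the law of $(\mathbf c,Z')$, where

$$
Z'=B_{t_k}+(1-t_k)g_{t_{k-1}}+\sqrt\Delta\sum_{j=1}^T(\mathbb 1+A^j)\eta^j+\sqrt\Delta\,\eta^{T+1}.
$$

This law is unchanged if we realize the $\eta^j$ through $W$ as above, because the increments of $W$ after time $q$ are independent of ${\cal G}_q$. By (5), (13) and the Itô isometry,

$$
(\mathbb E|Z'-Z|^2)^{1/2}\le\sqrt{K(1-\bar q)}+\delta/\sqrt\alpha+o(1).
$$

The last term is small, uniformly in $q$, for $R$ and then $T,k$ large. This proves (iii).

For (iv), keep all parameters fixed and run the construction at $q$ and $q'$ with the same $\gamma^j$. All deterministic coefficients are continuous in $q$. Every operation is of one of three kinds:

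* a linear combination;
* multiplication by $X_\ell$ or $n^{-1}X_\ell^T$, which is w.h.p. a bounded operator between the norms $|\cdot|$ and $\|\cdot\|$;
* a row-wise map which, for each $c$, is jointly continuous in $q$ and its arguments and grows at most linearly.

By state evolution, the limiting fourth moments of the rows are bounded uniformly in $q$. For a map of the third kind, the rows outside a large ball thus contribute little, and inside the ball the map is uniformly continuous. By induction over the finitely many operations, the limiting distance between the two runs tends to zero with $|q-q'|$, uniformly on $[q_0,\bar q]$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $\epsilon$ so small that $\epsilon+(C+2)\omega(\epsilon)\le\epsilon_0$. Take a finite grid from $q_0$ to $\bar q$ of mesh at most $\epsilon'$. W.h.p. the conclusions of Lemma 3 hold at all grid points.

By Lemma 2(i), each of these $J(q)$ can be moved into $\hat{\cal V}$ by a displacement of at most $\omega(\epsilon)$. By Lemma 2(ii), consecutive points of the new chain are joined in $\hat{\cal V}$, and the last is joined to $J^*$. Hence the first point $\hat J$ lies w.h.p. in ${\cal C}^*$. It is computed as stated in the theorem.

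Now condition on the patterns, the $c^\mu$ and the $\gamma^j$. The point $\hat J$ is then fixed, whereas $J^*$ is distributed according to the normalized volume on $\hat{\cal V}$. The conditional probability that they are connected is thus the fraction of $V(\hat{\cal V})$ carried by the component of $\hat J$. Its expectation tends to $1$, and w.h.p. this component is ${\cal C}^*$. ∎

We turn to the verification of (H). The difficulty is to control $I''$ uniformly in the width and up to $q=1$.

*Proof of Theorem 2.* We start with a bound independent of $K$. Let $E$ be the event in (2) and $p$ its probability. If $Q(G)$ is a centred polynomial of degree at most two and unit variance, Gaussian hypercontractivity bounds its $L^{16}$ norm by $15$. Hölder's inequality gives

$$
|\mathbb E[Q|E]|=p^{-1}|\mathbb E\,Q(\mathbb 1_E-p)|\le15\,p^{-1}[2p(1-p)]^{15/16}.
$$

Applying this to linear and quadratic forms in (3), we get $|M|\le Cp^{-1/8}(1-p)^{15/16}$. Thus $p|M|^2+p|M|^3\le C\sqrt{p(1-p)}$. With at most three sectors it follows that

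$$
\mathbb E|M_t|^2+\mathbb E|M_t|^3\le C_0\sqrt{\epsilon_g(t)},\qquad\epsilon_g(t)=\sum_c\mathbb E\,p_c(t,B_t)\,[1-p_c(t,B_t)], \tag{15}
$$

where $C_0$ is absolute. The generalization error $\epsilon_g(t)\le1$ is non-increasing, because each $p_c(t,B_t)$ is a martingale. Part (a) follows from (7), with $\alpha_*=1/C_0$.

In (b) and (c), monotone changes of the fields lead from any point of $\Omega_+$ to one fixed orthant without leaving $\Omega_+$. The same holds for $\Omega_-$. In (c), $\Omega_0$ is the open negative orthant, of probability $2^{-K}$. So every $\Omega_\sigma$ is connected and (15) applies.

We next identify the wide limit. The moment $\mathbb E\,p_+(t,B_t)^j$ is the probability that $j$ networks with mutual overlap $t$ all answer $+$. By the central limit theorem, applied layer by layer in (b), their normalized output fields become jointly Gaussian with some correlation $\zeta(t)$. With $t=\cos\theta$,

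$$
\zeta=\zeta_1^{\circ L},\quad\zeta_1(t)=\frac2\pi\arcsin t\quad\text{in (b)},\qquad\quad
\zeta(t)=\frac{\sin\theta+(\pi-\theta)\cos\theta-1}{\pi-1}\quad\text{in (c)}.
$$

So $p_+(t,B_t)$ converges in law to the same variable for a simple perceptron at overlap $\zeta(t)$. If $I_1$ denotes the mutual information for the perceptron, then $I\to I_\infty=I_1\circ\zeta$ and $\epsilon_g\to\pi^{-1}\arccos\zeta$. Since $I$ is monotone, its convergence is uniform on compact subsets of $[0,1)$.

Put $\Lambda_1=2(1-t)I_1'$ and $\Lambda_\infty=2(1-t)I_\infty'$. Both are positive on $[0,1)$. We claim that

$$
(\Lambda_\infty(t)/t)'<0\qquad(0<t<1). \tag{16}
$$

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $r=t/(1-t)$. By (2), $\Lambda_1=\mathbb EF(\sqrt r\,G)$ with $F=\phi^2/[\Phi(1-\Phi)]$. The hazard rate $\lambda=\phi/(1-\Phi)$ is convex with $\lambda'<1$ [20], and $\lambda'(0)=2/\pi$. Therefore, for $s\ge0$,

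$$
-(\log F)'(s)=2s-\lambda(s)+\lambda(-s)\ge(1-2/\pi)s\ge s/3.
$$

So $\tilde F(s)=e^{s^2/6}F(s)$ is non-increasing in $|s|$. It follows that $\sqrt{1+r/3}\,\Lambda_1=\mathbb E\tilde F\big(G\sqrt{r/(1+r/3)}\big)$ is non-increasing in $r$, and hence

$$
(1-t)(\log\Lambda_1)'\le-\frac{1+r}{6+2r}\le-\frac16. \tag{17}
$$

Now $\Lambda_\infty=\varrho\cdot(\Lambda_1\circ\zeta)$ with $\varrho=(1-t)\zeta'/(1-\zeta)$. For $\zeta_1$ this factor is $\varrho_1=\tan(\theta/2)/\theta$, which decreases with $t$. In (b), $\varrho=\prod_{0\le i<L}\varrho_1\circ\zeta_1^{\circ i}$ also decreases, and (16) follows.

In (c), $\zeta$ is convex, so $\varrho\le1$. With $x=\tan(\theta/2)$ we have $(1-t)\zeta''/\zeta'=x/(\pi-\theta)\le2x/\pi$. By (17),

$$
(1-t)(\log\Lambda_\infty)'\le\frac{2x}\pi-1+\frac56\varrho\le\frac{2x}\pi-\frac16<2x^2\le\frac{1-t}t.
$$

This is again (16).

The limiting function $h_\infty=(t-\alpha\Lambda_\infty)/(1-t)$ therefore has a unique root $q_\infty>0$ and is negative before it. For $t\ge q_\infty$, (16) gives

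$$
2\alpha(1-t)^2I_\infty''=\alpha[\Lambda_\infty+(1-t)\Lambda_\infty']<\alpha\Lambda_\infty/t\le1. \tag{18}
$$

By continuity, the left side is less than $1$ on $[q',1)$ for some $0<q'<q_\infty$.

It remains to return to finite width. Choose $q''\in(q_\infty,1)$ such that the limit of $C_0\alpha\sqrt{\epsilon_g(q'')}$ is less than $1$. By (15), $\alpha\,\mathbb E|M_t|^2<1$ on $[q'',1)$ for all sufficiently wide networks.

On $[0,(1+q'')/2]$, (4) and (15) give, uniformly in the width,

$$
0\le I''\le C_2,\qquad I'''=\tfrac12\mathbb E|\nabla H_t|^2-\mathbb E\,{\rm Tr}\,H_t^3\ge-C_2.
$$

The first bound implies that $I'\to I_\infty'$ uniformly on $[0,q'']$, so that eventually $q_0>q'$. The second implies, for $t\le q''$ and small $s>0$,

$$
I''(t)\le s^{-2}[I(t+2s)-2I(t+s)+I(t)]+C_2s.
$$

Let the width grow, and then let $s\to0$. We obtain $\limsup\,\sup_{t\le q''}(I''-I''_\infty)\le0$. By (18), $\alpha\,\mathbb E|M_t|^2<1$ then holds on $[q',q'']$ as well. Thus $h'>0$ on $[q_0,1)$. ∎

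Let us finally show that connected decision regions alone do not suffice.

*Proof of Theorem 3.* If $f(\tau)=\sigma$, at most one flip makes all three parities equal to $\sigma$. Two such configurations are joined by successive pairs of flips, each pair inside one block. At most one parity is wrong at any time, so both $\Omega_\sigma$ are connected.

Given the patterns, each of the $2^P$ output sequences occurs with probability equal to its volume. Hence

$$
\mathbb P\big(V({\cal V})\le2^{-P}/N\big)\le1/N. \tag{19}
$$

Fix $J^*$, let $\theta_\ell$ be the angle between $J_\ell$ and $J^*_\ell$, and put $\Theta=\sum_\ell\theta_\ell$. We show that w.h.p. the shell $\frac12<\Theta<1$ contains no solution. Since $\cal V$ is open, it suffices to consider a countable dense set of students in the shell.

The parities of block $i$ in the student and the teacher have correlation $\rho_i=\prod(1-2\theta_\ell/\pi)\in[0,1]$, the product running over the block. One of these is at most $e^{-1/(3\pi)}<0.9$. The outputs have correlation $(\rho_1+\rho_2+\rho_3+\rho_1\rho_2\rho_3)/4\le0.95$. Every student in the shell thus errs with probability at least $1/40$.

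We use the double-sample bound [21]. Suppose that every rule in a class has error at least $\epsilon\ge8/P$. Then the probability that one of them fits $P$ examples is at most

$$
2\,\mathbb E[\Pi]\,2^{-\epsilon P/2}, \tag{20}
$$

where $\Pi$ is the number of output sequences the class produces on $2P$ independent patterns. We bound $\Pi$ by counting internal representations.

The set $\{\Theta<1\}$ is covered by at most $4^K$ products of open circular cones. Their half-angles $\vartheta_\ell<\pi/2$ are positive multiples of $1/K$ with $\sum_\ell\vartheta_\ell\le2$. Hyperplanes cut an open convex set into at most as many cells as there are subfamilies whose intersection meets the set, as one sees by adding them one at a time.

The intersection of $j<n$ random hyperplanes meets a cone of half-angle $\vartheta$ only if the unit axis of the cone has a projection shorter than $\vartheta$ on the span of the $j$ normals. This has probability at most $(en\vartheta^2/j)^{j/2}$ [22]. The mean number of cells in one cone is therefore at most

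$$
\sum_{0\le j<n}\binom{2P}j\Big(\frac{en\vartheta^2}j\Big)^{j/2}\le n\,e^{3n/2}(1+2P\vartheta/n)^n.
$$

The units are independent, so the inequality of arithmetic and geometric means gives

$$
\mathbb E\Pi\le(4n)^Ke^{3N/2}(1+4P/N)^N.
$$

Thus (20) tends to zero once $e^{3/2}(1+4\alpha)<2^{\alpha/80}$, which holds for all $\alpha$ above an absolute constant $\alpha^*$.

In that case ${\cal C}^*$ lies w.h.p. in $\{\Theta<1\}$, up to a null set. A cone of half-angle $\vartheta$ has volume at most $\vartheta^{n-1}$, so $V({\cal C}^*)\le4^K(2/K)^{N-K}$. For $\alpha\le\log_2K-3$, (19) gives $V({\cal C}^*)/V({\cal V})\le4^{-N+o(N)}$. ∎

The same estimates relate our results to the picture of [2]. A single perceptron has $\Pi\le(2eP/n)^n$. By (20), the teacher's brick is thus confined to angles $\theta_\ell=O(a^{-1}\log a)$. By (19), at fixed $\alpha$ it carries at most a fraction $K^{-(1-o_K(1))N}$ of the volume. The weight space of a wide committee machine is therefore made of exponentially many bricks, as predicted in [2]. Theorems 1 and 2 show that they nevertheless form a single component, apart from a vanishing fraction of the volume.

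Our results have limits. They concern Gaussian patterns labelled by a teacher, and they do not cover the storage of random labels. They do not exclude additional components of negligible total volume. For a committee machine of given width, (H) is an explicit condition in one variable, which we have not verified for every pair $(K,\alpha)$. Finally, Theorem 3 shows that (H) cannot be dropped, but we do not claim that it marks the exact point at which connectivity is lost.

---

[1] E. Gardner, J. Phys. A **21**, 257 (1988).

[2] R. Monasson and R. Zecchina, Phys. Rev. Lett. **75**, 2432 (1995); cond-mat/9501082.

[3] F. Draxler, K. Veschgini, M. Salmhofer and F. Hamprecht, ICML (2018); T. Garipov et al., NeurIPS (2018).

[4] C. D. Freeman and J. Bruna, arXiv:1611.01540; Q. Nguyen, arXiv:2101.08576.

[5] R. Kuditipudi et al., arXiv:1906.06247; A. Shevchenko and M. Mondelli, arXiv:1912.10095; Q. Nguyen, P. Bréchet and M. Mondelli, arXiv:2102.09671.

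[6] B. L. Annesi et al., Phys. Rev. Lett. **131**, 227301 (2023); J. Kent-Dobias, arXiv:2409.12781; D. Barbier, arXiv:2505.20954.

[7] E. Abbe, S. Li and A. Sly, arXiv:2111.03084.

[8] H. Schwarze and J. Hertz, Europhys. Lett. **20**, 375 (1992).

[9] M. Opper, Phys. Rev. Lett. **72**, 2113 (1994).

[10] S. Rangan, ISIT (2011); J. Barbier et al., Proc. Natl. Acad. Sci. USA **116**, 5451 (2019); B. Aubin et al., arXiv:1806.05451.

[11] E. Subag, Comm. Pure Appl. Math. **74**, 1021 (2021); A. Montanari, FOCS (2019).

[12] A. El Alaoui and M. Sellke, arXiv:2010.15811.

[13] A. Montanari and K. Zhou, arXiv:2406.02970.

[14] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013); A. El Alaoui, A. Montanari and M. Sellke, FOCS (2022).

[15] D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová, arXiv:2308.14085.

[16] E. Candès and T. Tao, IEEE Trans. Inf. Theory **51**, 4203 (2005).

[17] K. Davidson and S. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (North-Holland, 2001), p. 317.

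[18] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[19] G. Yang, *Tensor Programs III: Neural Matrix Laws*, arXiv:2009.10685.

[20] M. R. Sampford, Ann. Math. Statist. **24**, 130 (1953).

[21] V. Vapnik and A. Chervonenkis, Theory Probab. Appl. **16**, 264 (1971); A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, J. ACM **36**, 929 (1989). The form (20) is obtained by averaging their permutation bound over the double sample.

[22] S. Dasgupta and A. Gupta, Random Struct. Algorithms **22**, 60 (2003), Lemma 2.2.
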